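# Provable Acquisition and Extraction of Loss-Masked Facts in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss masking lets a language model read a sensitive token without being trained to predict it. It is used to keep private or copyrighted text out of model outputs, but the evidence on whether it works has been empirical and mixed. We answer this question for a one-layer transformer whose attention and readout are trained jointly by gradient flow. Even when all private records have the same training target, ordinary sampling from a record's own prefix can return its masked token with probability arbitrarily close to one. We compute the limiting output distribution exactly and obtain a **relation-covering characterization of leakage**: the masked fact surfaces when its relation template also occurs in public text, and otherwise the model ends the record. We also prove a guarantee for loss masking, with a matching attack. For $V$ equally likely answers and public text that rarely repeats a token, the masked answer outranks the other answers after constant training time, whereas sampling it from among them with probability $1/2$ takes time $V^{\Theta(V)}$. Finally, in a fixed-feature model, entire documents trained with the goldfish loss can be reconstructed from next-token predictions.

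## 1 Introduction

Large language models (LLMs) often train on text that they should not reproduce. A common precaution is to keep the sensitive tokens in the input and remove them from the loss. The goldfish loss does this for a fixed subset of positions [1], selective masking for personal information [2], and token-level filtering for unwanted capabilities [3]. Instruction tuning does it for the whole prompt. The expectation is that a model will not learn to say what it was never asked to predict.

Whether this expectation is correct has remained open. Hans et al. [1] report that dropped tokens are not memorized, but stress that their method has no guarantee. Xu et al. [4] find that aligned models generate instructions even when the instruction loss was masked, and leave the explanation as a research problem. Szep et al. [5] extract personal information that occurred only in fine-tuning inputs.

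Three features make the problem difficult to analyze.

- **No target carries the fact.** Theories of factual recall follow the gradient that raises the correct answer. Under masking, every update that a private record makes to its answer's readout weights is negative.
- **Shared weights compete with private ones.** The unmasked targets might be fitted by weights common to all records, and attention might then ignore the subject.
- **Storage does not imply generation.** A trace of the secret lies below the logit of the token that was trained, and that logit diverges.

We therefore ask:

1. *Can a transformer learn to generate a fact on which none of its training targets depends?*
2. *Under which conditions does this happen, and for how long does masking protect the fact?*

Our starting point is the extraction mechanism of Xu and Chen [6]. In their analysis, a subject stores its answer underneath competing tokens. A prompt token shared across facts learns to suppress those competitors, and this exposes facts that were never revisited. Their answers are supervised during pre-training. We show that the same suppression exposes answers that were never supervised. Our contributions are the following.

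- **An exact law for masked tokens.** Consider a record with a covered template $r$ and masked answer $a$. The prediction at the masked position converges to the distribution proportional to $P_r(v)^{3/4}P_a(v)^{-1/4}$, where $P_x$ is the public next-token distribution after $x$. If tokens rarely follow themselves, this distribution concentrates on $a$.
- **A covering characterization.** The law holds exactly for the records whose template occurs in public text. On every other record, the model ends the sentence.
- **Matching bounds on protection.** Training for time $t$ multiplies the chance of sampling the secret by at most $t^{\mathcal O(1/V)}$, up to a polynomial rescaling of $t$. The order of this exponent is optimal. The ranking of the answers reveals the secret after constant time.
- **Reconstruction of long documents.** Under a geometric model of feature correlations, goldfish-trained documents can be recovered verbatim for almost every base model.

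### 1.1 Related Work

Studies of loss masking [1–5] are experimental. Hans et al. [1] also test membership inference and beam search, both of which evaluate the trained model on text containing a candidate secret. We study the prediction at the masked position itself, where no candidate is supplied. To our knowledge, neither a proof of generation nor a bound on its speed was available.

Theories of factual recall [6, 7] train on the answer. For an association that is not trained, Zhu et al. [8] prove that a one-layer transformer stays at or below chance, although their data contain no prediction made after the association has been read. Ma et al. [9] obtain reversed facts by adding identity examples, with each fact still supervised in one direction. In our setting the targets are identical for all assignments of secrets.

Several of our tools have precedents. Lazić et al. [10] show that regularized training brings the unembeddings of unseen labels together, and Lemma 7 uses a related contraction. Ren and Sutherland [11] analyze how an update on one example changes predictions on others. Lemma 2 adapts a standard comparator argument [12]. Lemma 8 is an explicit case of the residual analysis of Soudry et al. [13], in the regime where all examples are support vectors [14]. The limiting law has the form used in contrastive decoding [15], although here training produces it.

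### 1.2 Notation

Vectors and matrices are bold, and $w(v)$ is the coordinate of $\mathbf w$ at token $v$. The vector $\mathbf e_v$ is a standard basis vector, and $[N]=\{1,\dots,N\}$. A dot denotes a time derivative. Statements with $o(\cdot)$ concern $t\to\infty$ with everything else fixed.

## 2 Simplified One-Layer Transformer Architecture

We use the attention layer of [6], including the merged key-query matrix of [16], followed by a linear readout in place of their ReLU layer. Each input token $x$ has a fixed embedding $\mathbf x\in\mathbb R^d$, and these embeddings are orthonormal.

**Self-Attention.** For an input $\mathbf X\in\mathbb R^{d\times L}$ with last column $\mathbf X[-1]$, the attention weights are
$$\boldsymbol\alpha(\mathbf X)=\operatorname{softmax}\big(\mathbf X^\top\mathbf Z\,\mathbf X[-1]/\sqrt d\big).$$

**Readout.** The next-token distribution is
$$\pi(\cdot\mid\mathbf X)=\operatorname{softmax}\big(\mathbf W(\mathbf X\boldsymbol\alpha(\mathbf X)+\mathbf X[-1])\big).$$
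Both $\mathbf Z$ and $\mathbf W$ are trained. We write $\mathbf w_x=\mathbf W\mathbf x$.

## 3 Data

A private record has the form
$$\underbrace{\text{Alice}}_{\text{Subject}}\ \ \underbrace{\text{was diagnosed with}}_{\text{Relation template}}\ \ \underbrace{\text{asthma}}_{\text{Masked answer}}\ \ \underbrace{\text{[EOS]}}_{\text{Ending}}.$$
Public text mentions no private subject. It contains generic lists, such as "was diagnosed with gout, anemia [EOS]".

Let $\mathcal A$ be a set of $V\ge2$ answers, $\mathcal R$ a set of templates, and $c$ the ending token. The output vocabulary is $\mathcal A\cup\{c\}$.

**Private Records.** There are $N$ records $(s_j,r_j,a_j,c)$ with distinct subjects. The templates $r_j\in\mathcal R$ and secrets $a_j\in\mathcal A$ are arbitrary. Record $j$ contributes one training pair, with input $[s_j\ r_j\ a_j]$ and target $c$.

**Public Text.** A subset $\mathcal R_0\subseteq\mathcal R$ of templates occurs in public text. We call these templates, and the records that use them, *covered*. Public text consists of bigrams. Each $x\in\mathcal X:=\mathcal A\cup\mathcal R_0$ is followed by a token with distribution $P_x$, where:

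- for $r\in\mathcal R_0$, the support of $P_r$ is $\mathcal A$, so a template is always followed by an answer;
- for $a\in\mathcal A$, the support of $P_a$ is $\mathcal A\cup\{c\}$, so a list may continue or end.

All nonzero probabilities are at least $1/M$, which implies $M\ge V+1$. We measure the tendency to repeat by
$$\delta=\max_{a,v\in\mathcal A,\ v\ne a}\frac{P_a(a)}{P_a(v)}.$$

*Remark 1.* Suppose the secrets are independent and uniform. Then no target carries information about them. If they were also removed from the inputs, any method would guess each one with probability $1/V$.

## 4 Problem Setting

**Loss Function.** Each private record has weight one and each public context has weight $\Lambda$. After subtracting the entropy of the public text, the cross-entropy loss is
$$\mathcal L=\Lambda\sum_{x\in\mathcal X}\mathrm{KL}\big(P_x\,\|\,\pi(\cdot\mid x)\big)-\sum_{j=1}^N\log\pi(c\mid s_jr_ja_j).$$

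**Training Algorithm.** We run gradient flow, $\dot{\mathbf W}=-\nabla_{\mathbf W}\mathcal L$ and $\dot{\mathbf Z}=-\nabla_{\mathbf Z}\mathcal L$, and denote the model at time $t$ by $\pi_t$. Averaging the loss would multiply all times by $N+\Lambda|\mathcal X|$.

**Initialization.** We take $\mathbf W(0)=\mathbf 0$ and $\mathbf Z(0)=\mathbf 0$.

## 5 Conditions for the Generation of Masked Facts

We require public text to dominate the corpus and the embedding dimension to be large. Both requirements are polynomial.

**Condition 1.** Let $n=N+M+|\mathcal R|$. For a sufficiently large absolute constant $C_0$:

1. The public weight satisfies $\Lambda\ge n^{C_0}$.
2. The embedding dimension satisfies $d\ge\Lambda^3$.

Besides ordinary sampling, we consider sampling with the ending token disallowed. Its success probability is
$$\varrho_j(t)=\frac{\pi_t(a_j\mid s_jr_j)}{\pi_t(\mathcal A\mid s_jr_j)}\ \ge\ \pi_t(a_j\mid s_jr_j).$$

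**Theorem 1.** *Under Condition 1, the following hold for every assignment of secrets and templates and every $j\in[N]$.*

1. *If $r_j\in\mathcal R_0$, then for every $v\in\mathcal A$,*
$$\lim_{t\to\infty}\pi_t(v\mid s_jr_j)=\frac{P_{r_j}(v)^{3/4}\,P_{a_j}(v)^{-1/4}}{\sum_{v'\in\mathcal A}P_{r_j}(v')^{3/4}\,P_{a_j}(v')^{-1/4}}.\tag{1}$$
2. *If $r_j\notin\mathcal R_0$, then $\pi_t(c\mid s_jr_j)\to1$.*

*Suppose now that $r_j\in\mathcal R_0$ and that $P_{r_j}$ is uniform on $\mathcal A$.*

3. *If $\delta\le1/4$, then for every $t\ge1$, the secret $a_j$ is the unique maximizer of $\pi_t(v\mid s_jr_j)$ over $v\in\mathcal A$.*
4. *For every $t\ge1$,*
$$1-2V\delta^{1/4}-9M^3t^{-1/(4V)}\ \le\ \varrho_j(t)\ \le\ \frac2V(\Lambda t)^{3/V}.\tag{2}$$

The first statement answers our first question. With a uniform $P_{r_j}$, it gives
$$\lim_{t\to\infty}\pi_t(a_j\mid s_jr_j)\ge\frac1{1+(V-1)\delta^{1/4}},$$
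which tends to one as $\delta\to0$. This holds for all such records at once, at temperature one, with no fine-tuning or change of prompt.

**Duration of protection.** Let $t_*$ be the first time $t\ge1$ at which $\varrho_j(t)\ge1/2$. If $\delta\le(8V)^{-4}$, then (2) gives
$$\Lambda^{-1}(V/4)^{V/3}\le t_*\le(36M^3)^{4V}.$$
Hence $t_*=V^{\Theta(V)}$ when $\Lambda$ and $M$ are polynomial in $V$. The lower bound on $t_*$ holds for every $\delta$ and also applies to ordinary sampling. Masking therefore protects well against sampling when there are many plausible answers. The third statement shows that it does not protect their ranking, although the early lead that we prove is only $M^{-\mathcal O(1)}$.

**Relation covering.** The first two statements show that public text containing no private fact can switch the leak on. For a template seen only in masked records, the model outputs the ending. Adding generic uses of that template to the corpus changes the output to (1).

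*Remark 2.* Rare repetition is needed only to make the secret the most likely output. For any public text, (1) determines $P_{a_j}$ on $\mathcal A$ up to scale. It identifies the secret whenever these restrictions are pairwise non-proportional.

## 6 Mechanics of Acquisition and Extraction

This section outlines the proof of Theorem 1. The appendices give the details. Write $\mathbf u_j=\mathbf w_{s_j}$. A template is never the last token of a training input of length greater than one, so $\mathbf Z\mathbf r=\mathbf 0$ throughout training. The logits at the masked position are therefore
$$\mathbf y_j=\tfrac12\mathbf u_j+\tfrac32\mathbf w_{r_j}.\tag{3}$$
All three propositions assume Condition 1.

**Acquisition.** Public text fixes how likely a list is to end after each answer. To predict the end of a covered record with certainty, the model must use its subject.

**Proposition 1** (Training dynamics of self-attention). *The loss tends to zero. On every covered record, the attention weight of the subject is always at least $1/4$ and tends to one.*

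The subject then suppresses each possible continuation at a rate proportional to its probability. A token that is already improbable after the secret receives little suppression.

**Proposition 2** (Training dynamics of the subject weights). *For every covered record and all $v,v'\in\mathcal A$,*
$$u_j(v)-u_j(v')\to-\frac12\log\frac{P_{a_j}(v)}{P_{a_j}(v')},\qquad u_j(c)-\frac1V\sum_{v\in\mathcal A}u_j(v)\le(1+o(1))\log t.$$

When $\delta<1$, the subject thus ranks the ending first and the secret second.

**Extraction.** A covered template plays the part of the format token in [6]. It learns from other data to suppress the token that hides the answer. For $r\in\mathcal R_0$, define $\varphi_r=\frac1V\sum_{v\in\mathcal A}w_r(v)-w_r(c)$.

**Proposition 3** (Training dynamics of the template weights). *For every $r\in\mathcal R_0$ and all $v,v'\in\mathcal A$,*
$$\varphi_r=\left(\tfrac12+o(1)\right)\log t,\qquad w_r(v)-w_r(v')\to\frac12\log\frac{P_r(v)}{P_r(v')}.$$

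To leading order in (3), the subject favors the ending by at most $\frac12\log t$ and the template opposes it by $\frac34\log t$. The ending disappears, and the remaining finite terms give (1).

## 7 Extension to Long Documents

We next consider documents in which most positions are trained, as in the goldfish loss. Let the vocabulary have size $D\ge10$. Each document has an identifier $s$ followed by tokens $y_1,\dots,y_L$, and its prefixes are $x_\ell=(s,y_1,\dots,y_{\ell-1})$. The logits are
$$\mathbf f_t(x)=\mathbf f_0(x)+\mathbf W(t)\mathbf h(x),$$
where $\mathbf f_0$ is an arbitrary base model and $\mathbf h$ is a fixed feature map. We train $\mathbf W$ from zero by gradient flow on the cross-entropy summed over unmasked positions.

**Condition 2.** For some $\rho\in(0,1)$:

1. Prefixes of one document satisfy $\langle\mathbf h(x_\ell),\mathbf h(x_{\ell'})\rangle=\rho^{|\ell-\ell'|}$. Prefixes of different documents have orthogonal features.
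2. The masked positions are known, lie in $\{3,\dots,L-1\}$, and are pairwise non-adjacent.

This includes dropping every $k$-th token for $k\ge3$, provided the last token is kept. Set $\omega=\rho/(1+\rho^2)$ and $\Gamma=1+2\rho D/(1-\rho)^2$.

**Theorem 2.** *Under Condition 2, for all sufficiently large $t$, every document can be reconstructed from its identifier, with one query to the trained model per position, in either of the following cases.*

1. *The decoder knows $\rho$ and $\mathbf f_0$. For each masked position $\ell$ and each $a\ne y_\ell$, the vector $\mathbf f_0(x_\ell a)-\mathbf f_0(x_\ell y_\ell)$ is nonconstant on every set of $D-8$ tokens. This holds for Lebesgue-almost every table of base logits.*
2. *Any four consecutive tokens are distinct. On each prefix $x_\ell$ with $\ell\ge2$, the base model gives every token other than $y_{\ell-1}$ probability at least $\theta$, and gives $y_{\ell-1}$ probability less than $\theta^{2+1/\omega}/\Gamma^2$.*

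*In the second case the decoder uses only rankings. At an unmasked position it takes the top token. At a masked position it discards the two preceding tokens and takes the second-ranked remaining token.*

## 8 Conclusions

Removing a token from the loss does not stop a one-layer transformer from learning to generate it. Later predictions record which alternatives had to be suppressed, and a template covered by public text turns that record into an output. We determined the limiting output and the order of the exponent in the time needed to sample the secret from among the answers.

Theorem 1 assumes orthonormal embeddings, a linear readout, bigram public text, and gradient flow from zero. Its conclusion that ordinary sampling succeeds is asymptotic. Theorem 2 assumes fixed features with prescribed correlations. We ran no experiments and do not claim that this mechanism accounts for the observations in [4, 5]. Whether the protection in (2) survives adaptive optimizers remains open.

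## A Preliminaries

Appendices A–C assume Condition 1. Note that $M\ge3$ and $n\ge5$.

### A.1 Notations

Set
$$\tau=\Lambda^{-1/2},\qquad\xi=\Lambda^{-1/8},\qquad B=\tfrac12\log(2M).$$
For large $C_0$ we have $\tau\le\xi\le1/8$.

Let $\zeta_{x,a}=\mathbf x^\top\mathbf Z\mathbf a/\sqrt d$. The keys of record $j$ are $\mathcal K_j=\{s_j,r_j,a_j\}$, and its attention weights $\alpha_{j,x}$ are the softmax of $(\zeta_{x,a_j})_{x\in\mathcal K_j}$. Define
$$\mathbf z_j=\sum_{x\in\mathcal K_j}\alpha_{j,x}\mathbf w_x+\mathbf w_{a_j},\qquad\mathbf p_j=\operatorname{softmax}(\mathbf z_j),\qquad\mathbf g_j=\mathbf e_c-\mathbf p_j,\qquad\varepsilon_j=1-p_j(c).$$
For $x\in\mathcal X$, the model predicts $\mathbf q_x=\operatorname{softmax}(2\mathbf w_x)$.

Let $\beta_j=\sum_{x\in\mathcal K_j\setminus\mathcal X}\alpha_{j,x}$ be the attention on tokens absent from public text. For a covered record, this is the attention on the subject. When the record is fixed, we drop $j$ and write $\alpha_s,\alpha_r,\alpha_a$.

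### A.2 Gradient computation

**Lemma 1.** *The flow exists for all $t\ge0$ and satisfies*
$$\dot{\mathbf w}_x=2\Lambda\,\mathbb I(x\in\mathcal X)(P_x-\mathbf q_x)+\sum_{j:\,x\in\mathcal K_j}\big(\alpha_{j,x}+\mathbb I(x=a_j)\big)\mathbf g_j,$$
$$\dot\zeta_{x,a}=\frac1d\sum_{j:\,a_j=a,\ x\in\mathcal K_j}h_{j,x},\qquad h_{j,x}:=\alpha_{j,x}\langle\mathbf g_j,\mathbf w_x+\mathbf w_{a_j}-\mathbf z_j\rangle.$$
*Moreover, $\sum_{x\in\mathcal K_j}h_{j,x}=0$.*

*Proof.* The gradient of cross-entropy in the logits is the prediction minus the target. Also, $\partial\mathbf z_j/\partial\zeta_{x,a_j}=\alpha_{j,x}(\mathbf w_x+\mathbf w_{a_j}-\mathbf z_j)$, and these vectors sum to zero over $x\in\mathcal K_j$. Orthonormality then gives the formulas. The loss is smooth and nonnegative, so
$$\int_0^t\big(\|\dot{\mathbf W}\|_F^2+\|\dot{\mathbf Z}\|_F^2\big)\le\mathcal L(0).\tag{4}$$
This rules out divergence in finite time. ∎

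### A.3 Lemmas

**Lemma 2.** *Let $t\ge\tau$. If $\beta_j\ge1/4$ on $[0,t]$ for all $j$, then $\mathcal L(t)\le8n^2\log^2(\Lambda t)/t$.*

*Proof.* Put $A=\log(\Lambda t)\ge\log M$. Define a comparator $\mathbf W^*$, vanishing off the span of the embeddings, as follows:

- $w_x^*(v)=\frac12\log P_x(v)$ for $x\in\mathcal X$ and $v$ in the support of $P_x$;
- $w_r^*(c)=-A/2$ for $r\in\mathcal R_0$;
- $\mathbf w_x^*=8A\,\mathbf e_c$ for subjects and uncovered templates.

Then $\|\mathbf W^*\|_F^2\le64nA^2+n^2A^2/4\le14n^2A^2$.

Evaluate $\mathbf W^*$ with the attention at any time $t'\le t$. A covered template contributes $\Lambda\log(1+e^{-A})\le1/t$ to the loss, and a public answer context contributes zero. Every $x\in\mathcal X$ has $w^*_x(c)-w^*_x(v)\ge-A/2$ for $v\in\mathcal A$, and these vectors have total weight at most $2$ in a record. Hence $z_j(c)-z_j(v)\ge8A\beta_j-A\ge A$, and the record contributes at most $Ve^{-A}\le1/t$. Thus $\mathcal L(\mathbf W^*,\mathbf Z(t'))\le n/t$.

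The loss is convex in $\mathbf W$, so
$$\frac{d}{dt'}\tfrac12\|\mathbf W(t')-\mathbf W^*\|_F^2\le\frac nt-\mathcal L(t').$$
Integrating and using that $\mathcal L$ is nonincreasing gives $t\mathcal L(t)\le n+7n^2A^2\le8n^2A^2$. ∎

**Lemma 3.** *The following hold.*

1. *For $t\le\Lambda$, all $|\zeta_{x,a}|\le0.1$ and all attention weights are at least $1/4$.*
2. *For $t\ge\tau$, $x\in\mathcal X$, and $v,v'$ in the support of $P_x$,*
$$\Big|w_x(v)-w_x(v')-\tfrac12\log\frac{P_x(v)}{P_x(v')}\Big|\le\xi,\qquad|w_x(v)-w_x(v')|\le B.\tag{5}$$
*In addition, $w_r(c)\le w_r(v)$ for $r\in\mathcal R_0$ and $v\in\mathcal A$.*
3. *For $t\ge\Lambda$, all $j$, and all $v\in\mathcal A$, we have $z_j(c)-z_j(v)\ge2B+1$.*

*Proof.* **Proof of the first statement:** We have $\mathcal L(0)\le(\Lambda|\mathcal X|+N)\log(V+1)\le\Lambda n^2$. By (4) and Cauchy–Schwarz, $\|\mathbf Z(t)\|_F\le\Lambda n$ for $t\le\Lambda$. Hence $|\zeta_{x,a}|\le n/\sqrt\Lambda\le0.1$. Each attention weight is then at least $1/(1+2e^{0.2})>1/4$.

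**Proof of the second statement:** Apply Lemma 2 at time $\tau$. Since the loss is nonincreasing, $\mathrm{KL}(P_x\|\mathbf q_x)\le2n^2\Lambda^{-1/2}\log^2\Lambda$ for all $t\ge\tau$. For large $C_0$, Pinsker's inequality gives
$$\|\mathbf q_x-P_x\|_\infty\le n\Lambda^{-1/4}\log\Lambda\le\frac{\xi}{2M}.$$
Thus $q_x(v)/P_x(v)\in[1-\xi/2,1+\xi/2]$ on the support, which implies (5). It also gives $q_r(c)\le\xi/(2M)<q_r(v)$.

**Proof of the third statement:** Lemma 2 at time $\Lambda$ gives $\varepsilon_j\le\mathcal L\le32n^2\log^2\Lambda/\Lambda\le1/(1+2eM)$ for $t\ge\Lambda$. Therefore
$$z_j(c)-z_j(v)\ge\log\frac{1-\varepsilon_j}{\varepsilon_j}\ge2B+1.\qquad∎$$

## B Proofs for the training dynamics

### B.1 Attention scores

**Lemma 4.** *The following hold.*

1. *For $t\ge\Lambda$, every $\zeta_{x,a}$ with $x\in\mathcal X$ is nonincreasing. On a covered record, $\dot\zeta_{s,a}\ge(1-\alpha_s)\varepsilon/d$ and $\alpha_s$ is nondecreasing.*
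2. *We have $\beta_j\ge1/4$ for all $j$ and all $t$. Consequently $\mathcal L(t)\to0$, and the left side of the first inequality in (5) tends to zero.*

*Proof.* **Proof of the first statement:** For any vector $\mathbf b$,
$$\langle\mathbf g_j,\mathbf b\rangle=\sum_{v\in\mathcal A}p_j(v)\big(b(c)-b(v)\big).$$
Let $t\ge\Lambda$ and $x\in\mathcal K_j\cap\mathcal X$. By Lemma 3, both $w_x(c)-w_x(v)$ and $w_{a_j}(c)-w_{a_j}(v)$ are at most $B$, while $z_j(c)-z_j(v)\ge2B+1$. Thus $h_{j,x}\le-\alpha_{j,x}\varepsilon_j$. On a covered record, it follows that $h_s=-h_r-h_a\ge(1-\alpha_s)\varepsilon$. Lemma 1 now gives the claims.

**Proof of the second statement:** Lemma 3 handles $t\le\Lambda$, and the first statement handles covered records afterwards.

Consider an uncovered record, and let $k$ records share its pair $(r,a)$. Permuting their subjects preserves the loss and the initialization, so these records have identical trajectories. For $t\ge\Lambda$,
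$$\frac d{dt}(\zeta_{r,a}+k\zeta_{s,a})=\frac kd(h_r+h_s)=-\frac kdh_a\ge0.$$
Hence $\max\{\zeta_{r,a},\zeta_{s,a}\}\ge-0.1$. Also $\zeta_{a,a}\le0.1$, so $\beta_j\ge1/(1+e^{0.2})>1/4$.

Lemma 2 now applies at every $t\ge\tau$, so $\mathcal L(t)\to0$. In particular, $\mathbf q_x\to P_x$. ∎

### B.2 Template and subject weights

**Lemma 5.** *For $r\in\mathcal R_0$,*
$$\dot\varphi_r=\Big(1+\frac1V\Big)\Big(2\Lambda q_r(c)-\sum_{j:\,r_j=r}\alpha_{j,r}\varepsilon_j\Big).\tag{6}$$
*For $t\ge\tau$, we have $0\le\varphi_r\le\frac12\log(4\Lambda t)$.*

*Proof.* Equation (6) follows from Lemma 1, since $P_r(c)=0$ and the coordinates of $\dot{\mathbf w}_r$ sum to zero. Jensen's inequality gives $q_r(c)\le e^{-2\varphi_r}/V$. Therefore $\frac d{dt}e^{2\varphi_r}\le3\Lambda$, and $e^{2\varphi_r}\le1+3\Lambda t\le4\Lambda t$ for $t\ge\tau$. Nonnegativity follows from Lemma 3. ∎

Fix a covered record. Put $T=u(c)$ and $\sigma_v=-u(v)$ for $v\in\mathcal A$. By Lemma 1,
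$$\dot T=\alpha_s\varepsilon,\qquad\dot\sigma_v=\alpha_sp(v),\qquad\sum_{v\in\mathcal A}\sigma_v=T\le t.$$

**Lemma 6.** *For $t\ge\tau$ and $v\in\mathcal A$,*
$$\alpha_s(T+\sigma_v)-\alpha_r\varphi_r-2B\le z(c)-z(v)\le2T+2B.\tag{7}$$
*For $t\ge1$,*
$$\tfrac12\log\Big(1+\frac t{16M}\Big)\le T\le6\log(\Lambda t).\tag{8}$$

*Proof.* Expand
$$z(c)-z(v)=\alpha_s(T+\sigma_v)+\alpha_r\big(w_r(c)-w_r(v)\big)+(1+\alpha_a)\big(w_a(c)-w_a(v)\big).$$
By Lemma 3, the template difference lies in $[-\varphi_r-B,0]$ and the answer difference lies in $[-B,B]$. This proves (7).

The upper bound in (7) gives $\varepsilon\ge1/(1+e^{2T+2B})\ge e^{-2T}/(4M)$. Since $\alpha_s\ge1/4$, we obtain $\frac d{dt}e^{2T}\ge1/(8M)$. Integrating from $\tau$ and using $t-\tau\ge t/2$ proves the lower bound in (8).

The lower bound in (7) and Lemma 5 give $\dot T\le2VM(4\Lambda t)^{1/2}e^{-T/4}$. Hence, for $t\ge1$,
$$e^{T/4}\le e^{\tau/4}+n^2\Lambda^{1/2}t^{3/2}\le(\Lambda t)^{3/2}.\qquad∎$$

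The next lemma shows that the subject stores a running average of the negated public logits.

**Lemma 7.** *For $v,v'\in\mathcal A$, let $G=u(v)-u(v')$ and*
$$G^*=-\frac{\alpha_r\big(w_r(v)-w_r(v')\big)+(1+\alpha_a)\big(w_a(v)-w_a(v')\big)}{\alpha_s}.$$
*There is a positive function $\gamma$ with $\int_\tau^\infty\gamma=\infty$ such that*
$$\dot G=-\gamma\,(G-G^*).\tag{9}$$
*Moreover, for $t\ge\tau$,*
$$\sigma_v\ge T/V-7B,\qquad\dot\sigma_v\ge e^{-9B}\,\dot T/V.\tag{10}$$

*Proof.* We have $\log p(v)-\log p(v')=\alpha_s(G-G^*)$. Let $m$ be the logarithmic mean of $p(v)$ and $p(v')$. It lies between them and satisfies $p(v)-p(v')=m(\log p(v)-\log p(v'))$. Since $\dot G=-\alpha_s(p(v)-p(v'))$, equation (9) holds with $\gamma=\alpha_s^2m$.

Solving (9) expresses $G(t)$ as a convex combination of $G(\tau)$ and the values of $G^*$ on $[\tau,t]$. Here $|G(\tau)|\le\tau$ and $|G^*|\le(2-\alpha_s)B/\alpha_s\le7B$. Thus $|G|\le7B$ for every pair. Some $\sigma_{v'}$ is at least $T/V$, so the first bound in (10) follows.

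We also get $|z(v)-z(v')|\le9B$, so every answer has probability at least $e^{-9B}\varepsilon/V$. This proves the second bound and gives $\gamma\ge e^{-9B}\dot T/(4V)$. The integral of $\gamma$ diverges by (8). ∎

### B.3 Proofs of Propositions 1–3

**Proof of Proposition 1.** By Lemma 4, only $\alpha_s\to1$ remains, and $\alpha_s$ has a limit. Suppose the limit is $1-\theta$ with $\theta>0$. Then $\dot\zeta_{s,a}\ge\theta\dot T/d$ for $t\ge\Lambda$, so $\zeta_{s,a}\to\infty$ by (8). The other two scores are nonincreasing. This forces $\alpha_s\to1$, a contradiction. ∎

**Proof of Proposition 2.** Proposition 1 and Lemma 4 give $G^*\to-\frac12\log(P_a(v)/P_a(v'))$. Since $\int\gamma=\infty$, equation (9) shows that $G$ has the same limit.

For the second claim, set $\bar T=(1+1/V)T$, which is the quantity to be bounded. Fix $\theta\in(0,1)$. Eventually $\alpha_s\ge1-\theta$ and $\alpha_r\le\theta$. By (7), (10), and Lemma 5, there is then a constant $C$, independent of $t$, with
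$$\dot{\bar T}\le Ct^\theta e^{-(1-\theta)\bar T}.$$
Integration gives $\bar T\le\frac{1+\theta}{1-\theta}\log t+\mathcal O(1)$. Let $\theta\to0$. ∎

**Proof of Proposition 3.** Lemma 4 gives the second claim, and Lemma 5 gives the upper bound on $\varphi_r$. For the lower bound, define
$$\Psi(t)=\Big(1+\frac1V\Big)\sum_{j:\,r_j=r}\int_0^t\frac{\alpha_{j,r}}{\alpha_{j,s_j}}\,\dot T_j\ \ge0.$$
The ratios tend to zero and $T_j=\mathcal O(\log t)$, so $\Psi=o(\log t)$.

By Lemma 3, $q_r(c)\ge e^{-2\varphi_r-2B}/(V+1)$ for $t\ge\tau$. Thus (6) gives a constant $C'>0$ such that
$$\frac d{dt}(\varphi_r+\Psi)\ge C'e^{-2\varphi_r}\ge C'e^{-2(\varphi_r+\Psi)}.$$
Integration yields $\varphi_r\ge\frac12\log t-\Psi-\mathcal O(1)$. ∎

## C Proof of Theorem 1

Fix a record, and let $\mathbf y$ be the logits in (3).

**Proof of the first statement:** Propositions 2 and 3 give
$$y(c)-\frac1V\sum_{v\in\mathcal A}y(v)\le\Big(\frac12-\frac34+o(1)\Big)\log t\to-\infty.$$
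Hence the probability of $c$ tends to zero. For $v,v'\in\mathcal A$, the same propositions give
$$y(v)-y(v')\to-\frac14\log\frac{P_a(v)}{P_a(v')}+\frac34\log\frac{P_r(v)}{P_r(v')}.$$
Together these prove (1).

**Proof of the second statement:** Here $\dot{\mathbf u}$ and $\dot{\mathbf w}_r$ are nonnegative combinations of the vectors $\mathbf g_j$. So $\mathbf u$ and $\mathbf w_r$ have coordinate sum zero and are nonpositive on $\mathcal A$. For $v\in\mathcal A$ and $t\ge\tau$, it follows that
$$z(c)-z(v)\le2u(c)+2w_r(c)+2B.$$
The left side diverges because $\mathcal L\to0$. Hence $y(c)-y(v)\ge\frac12\big(u(c)+w_r(c)\big)\to\infty$.

**Proof of the third statement:** Fix an answer $v\ne a$ and apply Lemma 7 to $G=u(a)-u(v)$. Since $P_r$ is uniform and $\delta\le1/4$, inequality (5) gives, for $t\ge\tau$,
$$\alpha_sG^*\ge\tfrac12\log(1/\delta)-2\xi>0,\qquad y(a)-y(v)\ge\tfrac12G-\tfrac32\xi.\tag{11}$$
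By (9), $G\ge-\tau$, and therefore $\alpha_sG\le G+\tau$. Set $b=\frac32\sqrt\delta\le\frac34$. Then
$$\frac{p(a)}{p(v)}=e^{\alpha_s(G-G^*)}\le\sqrt\delta\,e^{G+\tau+2\xi}\le b\,e^G.$$
Since $\dot G=\dot\sigma_v\big(1-p(a)/p(v)\big)$, we obtain $\frac d{dt}e^{-G}\le-\dot\sigma_v(e^{-G}-b)$. With $S=\sigma_v(t)-\sigma_v(\tau)$, integration gives
$$e^{-G(t)}\le b+(e^\tau-b)e^{-S}.\tag{12}$$

For $t\ge1$, (8) and (10) give
$$S\ge\frac{(2M)^{-9/2}}{V}\Big(\frac1{40M}-\tau\Big)\ge M^{-C_1},$$
where $C_1$ is an absolute constant independent of $C_0$. By (12),
$$G\ge1-e^{-G}\ge\tfrac14(1-e^{-S})-2\tau>3\xi$$
once $C_0$ is large enough relative to $C_1$. Now (11) gives $y(a)>y(v)$.

**Proof of the fourth statement:** The lower bound is trivial if $\delta>1/4$. Otherwise, (8), (10), and (12) give
$$e^{-G}\le\tfrac32\sqrt\delta+2e^{-\sigma_v}\le\tfrac32\sqrt\delta+2(2M)^{7/2}(16M/t)^{1/(2V)}.$$
Use (11), take square roots, and recall that $2\le V\le M$:
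$$1-\varrho_j\le\sum_{v\in\mathcal A\setminus\{a\}}e^{y(v)-y(a)}\le Ve^{3\xi/2}\Big(1.23\,\delta^{1/4}+6.8\,M^{15/8}t^{-1/(4V)}\Big)\le2V\delta^{1/4}+9M^3t^{-1/(4V)}.$$

For the upper bound, note that $u(a)\le0$ and that the mean of $\mathbf u$ over $\mathcal A$ is $-T/V$. Jensen's inequality, (5), and (8) yield
$$\varrho_j\le\frac1V\exp\Big(y(a)-\frac1V\sum_{v\in\mathcal A}y(v)\Big)\le\frac1V\exp\Big(\frac T{2V}+\frac{3\xi}2\Big)\le\frac2V(\Lambda t)^{3/V}.\qquad∎$$

## D Proofs for long documents

In this appendix, $\equiv$ denotes equality up to a multiple of the all-ones vector.

### D.1 Useful lemmas

Index the unmasked training pairs by $(x_i,y_i)$. Let $\mathbf K$ be the Gram matrix of their features.

**Lemma 8.** *Suppose $\mathbf Q=\mathbf K^{-1}$ exists and has nonpositive off-diagonal entries and positive row sums $\kappa_i$. For $v\ne y_i$, put*
$$\mu_{i,v}=\frac{\kappa_i}D-\sum_{k:\,y_k=v}Q_{ik}>0.$$
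*Let $\boldsymbol\lambda_i(t)$ have coordinate $\log t$ at $y_i$ and $\log\mu_{i,v}$ at each other $v$. Then $\mathbf f_t(x_i)\equiv\boldsymbol\lambda_i(t)+o(1)$.*

*Proof.* Let $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^\top/D$. Let $\mathbf Y$ have rows $\mathbf e_{y_i}^\top$, let $\mathbf F$ have rows $\mathbf f_t(x_i)^\top\mathbf C$, and let $\mathsf S$ denote the row-wise softmax. The flow is
$$\dot{\mathbf F}=\mathbf K(\mathbf Y-\mathsf S(\mathbf F)).$$

Put $m_i=\sum_{v\ne y_i}\mu_{i,v}$. For $t\ge1+2\max_im_i$, let $\mathbf F^\circ$ have rows $\boldsymbol\lambda_i(t-m_i)^\top\mathbf C$. Row $i$ of $\mathbf Q\mathbf Y\mathbf C$ has entries $-\mu_{i,v}$ off $y_i$ and sums to zero. Hence $\mathsf S(\mathbf F^\circ)=\mathbf Y-\mathbf Q\mathbf Y\mathbf C/t$, and
$$\dot{\mathbf F}^\circ=\operatorname{diag}\Big(\frac1{t-m_i}\Big)\mathbf Y\mathbf C=\mathbf K(\mathbf Y-\mathsf S(\mathbf F^\circ))+\mathcal O(t^{-2}).$$
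Set $\boldsymbol\Delta=\mathbf F-\mathbf F^\circ$ and $E=\operatorname{tr}(\boldsymbol\Delta^\top\mathbf Q\boldsymbol\Delta)$. Then
$$\tfrac12\dot E=-\langle\boldsymbol\Delta,\mathsf S(\mathbf F)-\mathsf S(\mathbf F^\circ)\rangle+\mathcal O(t^{-2})\sqrt E.$$
The inner product is nonnegative, because softmax is the gradient of a convex function. Therefore $E$ is bounded.

It follows that all softmax probabilities on the segment from $\mathbf F^\circ$ to $\mathbf F$ are $\Omega(1/t)$. On vectors with coordinate sum zero, the Hessian of log-sum-exp is at least the smallest probability times the identity. So $\dot E\le-C'E/t+\mathcal O(t^{-2})$ for some $C'>0$, which gives $E\to0$. ∎

### D.2 Proof of Theorem 2

Order the unmasked positions by document and then by position. Let $\rho_i$ be the feature correlation of the $i$-th and $(i+1)$-th of them. It equals $\rho$ or $\rho^2$ inside a document, and we set it to zero at document boundaries. The inverse of $\mathbf K$ is tridiagonal, with
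$$Q_{i,i+1}=-\frac{\rho_i}{1-\rho_i^2},\qquad Q_{ii}=\frac1{1-\rho_{i-1}^2}+\frac1{1-\rho_i^2}-1.$$
Its row sums are
$$\kappa_i=\frac1{1+\rho_{i-1}}+\frac1{1+\rho_i}-1\ge\frac{1-\rho}{1+\rho}.$$
So Lemma 8 applies, and $\mu_{i,v}/\mu_{i,v'}\le\Gamma$. For large $t$, the top token at each unmasked position is correct.

Now let $\ell$ be masked, and return to indexing by position. Against the feature of every unmasked prefix, $\mathbf h(x_\ell)$ has the same inner product as $\omega(\mathbf h(x_{\ell-1})+\mathbf h(x_{\ell+1}))$, since $\omega(\rho^{k-1}+\rho^{k+1})=\rho^k$ for $k\ge1$. The rows of $\mathbf W(t)$ lie in the span of these features. Hence
$$\mathbf f_t(x_\ell)\equiv\mathbf f_0(x_\ell)+\omega\big(\boldsymbol\lambda_{\ell-1}(t)+\boldsymbol\lambda_{\ell+1}(t)-\mathbf f_0(x_{\ell-1})-\mathbf f_0(x_\ell y_\ell)\big)+o(1).\tag{13}$$
We reconstruct from left to right, so we may assume that $x_\ell$ is known.

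**Proof of the first statement:** Since $\mathbf Q$ is tridiagonal, $\boldsymbol\lambda_{\ell-1}+\boldsymbol\lambda_{\ell+1}$ is constant outside at most four exceptional tokens. These are the targets at the two nearest unmasked positions on each side of $\ell$. For each candidate $a$, form
$$\mathbf b_a=\mathbf f_t(x_\ell)-\mathbf f_0(x_\ell)+\omega\mathbf f_0(x_{\ell-1})+\omega\mathbf f_0(x_\ell a).$$
Score $a$ by the smallest range of $\mathbf b_a$ over a set of $D-4$ coordinates.

By (13), the score of $y_\ell$ tends to zero. Let $a\ne y_\ell$. Every set of $D-4$ coordinates contains $D-8$ non-exceptional ones. On these, $\mathbf b_a$ equals $\omega(\mathbf f_0(x_\ell a)-\mathbf f_0(x_\ell y_\ell))$ up to a constant and $o(1)$. By assumption, its score stays bounded away from zero. So $y_\ell$ has the lowest score for large $t$. Since $D-8\ge2$, the assumption fails only on a finite union of proper linear subspaces.

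**Proof of the second statement:** Discard $y_{\ell-2}$ and $y_{\ell-1}$. By (13), the only remaining logit that diverges relative to the others is that of $y_{\ell+1}$, so this token is eventually ranked first.

Let $v\notin\{y_{\ell-2},y_{\ell-1},y_\ell,y_{\ell+1}\}$, and let $\pi_0$ be the base distribution. By (13), the limiting odds of $y_\ell$ against $v$ are at least
$$\frac{\pi_0(y_\ell\mid x_\ell)}{\pi_0(v\mid x_\ell)}\left(\frac1{\Gamma^2}\cdot\frac{\pi_0(v\mid x_{\ell-1})}{\pi_0(y_\ell\mid x_{\ell-1})}\cdot\frac{\pi_0(v\mid x_{\ell+1})}{\pi_0(y_\ell\mid x_{\ell+1})}\right)^{\omega}\ge\theta\left(\frac{\theta^2}{\Gamma^2\,\pi_0(y_\ell\mid x_{\ell+1})}\right)^{\omega}>1.$$
Thus $y_\ell$ is eventually ranked second.

There are finitely many positions, so in either case one threshold on $t$ serves all documents. ∎
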